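# A Forbidden-Pattern Classification for Aggregating Partial-Order Preferences into a Single Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Purchase histories reveal a customer's preferences only as a partial order. Summarizing a segment of customers then requires a ranking that contradicts as few revealed comparisons as possible. We classify this problem for every hereditary class of partial orders, that is, every class closed under relabeling and deleting products. One pattern decides its approximability: a single comparison together with $k$ products that are compared to nothing. If the class omits this pattern for some $k$, then repeatedly deleting a shortest preference cycle is within a factor $\rho(k)$ of optimal, for any numbers of products and customers, and the standard linear relaxation has gap at most $\rho(k)$. The constant comes from Ramsey's theorem and is very large. If the class contains the pattern for every $k$, then the gap is unbounded and the problem is equivalent to minimum feedback arc set, which a recent preprint shows is NP-hard to approximate within any constant. Assuming P ≠ NP, we also determine which classes can be solved exactly, and we show that with three or more segments no finite factor is achievable, even for rankings with ties.

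**Keywords:** partial orders • rank aggregation • panel data • feedback arc set • integrality gap

## 1. Introduction

A retailer who tracks repeat customers learns something about each of them at every visit, since the purchased product was preferred to the others considered. Jagabathula and Vulcano (2018) collect these comparisons into one partial order per customer and use the orders to predict purchases. Because individual histories are short, they pool customers into segments, and an integer program (IP) describes each segment by a central ranking. They find the IP difficult and its linear relaxation weak, and they close by asking for theoretical guarantees for general classes of partial orders.

Even for one segment, existing theory covers mainly two extremes. Complete rankings, with or without ties, can be aggregated within a small constant factor. Arbitrary partial orders encode the minimum feedback arc set problem, for which the best known ratio grows with the number of products. Panel data lie in between: stockouts and limited consideration leave different gaps for different customers, and the triangle inequality behind the constant-factor results fails.

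In this paper, we locate the boundary between the two extremes. For one segment, we determine which hereditary classes of partial orders admit a constant-factor guarantee. A single elementary algorithm provides such a guarantee for all of them.

### 1.1. Summary of Results

Call a partial order *$k$-informative* if, whenever it compares two products, it also makes some other comparison among those two and any $k$ further products. Our main result, Theorem 3.1, divides the hereditary classes into three types.

1. If all sufficiently large members only separate liked from unliked products, then sorting solves the problem.
2. Otherwise, if all members are $k$-informative for a common $k$, the problem is NP-hard but has a constant-factor approximation and a bounded integrality gap. It also has a randomized approximation scheme whose error is an arbitrarily small fraction of the number of comparisons.
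3. In all remaining cases, the problem is equivalent to minimum feedback arc set, and none of these three guarantees holds (the algorithmic ones under standard complexity assumptions).

The technical core is the constant factor in the second case. Shortest cycles can be arbitrarily long, so the usual charging argument does not apply. We prove that the cycles deleted by the algorithm have bounded length *on average*.

The classification separates two of the behavioral models of Jagabathula and Vulcano (2018). Their standard model gives a constant-factor guarantee when the number of stockouts per visit is bounded. Their inertial model produces the hardest instances after only two visits per customer.

### 1.2. Positioning in the Literature

For complete rankings, our problem is Kemeny aggregation. It is NP-hard (see Dwork et al. 2001, who also relate partial lists to feedback arc sets) and has a polynomial-time approximation scheme (Kenyon-Mathieu and Schudy 2007). Weights satisfying the triangle inequality admit constant factors (Ailon et al. 2008). Ailon (2010) obtains $3/2$ for rankings with ties, and Mathieu and Mauras (2020) give an approximation scheme for top lists. In our terminology, all of these ballots are 1-informative. For general partial orders, there are parameterized algorithms (Arrighi et al. 2021) and the $O(\log n\log\log n)$ ratio for feedback arc set (Seymour 1995, Even et al. 1998). Zwicker (2018) separates two-level from three-level ballots for exact computation. Our treatment of exact computation extends his, using cancellation in the style of McGarvey (1953).

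The closest structural results are those of Chudnovsky et al. (2008) and Fox et al. (2010). They bound the feedback arc set of an unweighted digraph without short cycles by its number of nonadjacent pairs. That bound is useful near tournaments. Here, a constant fraction of the pairs may be uncompared, and the weights may vary without limit.

We borrow several ideas. Obtaining conditional independence by resampling is familiar from information theory (Zhang and Yeung 1998), and our four-point inequality is an approximate, multiplicative form of the condition of Kalmanson (1975). The additive scheme applies the sampling method of Arora et al. (1999) to weights that are core-dense in the sense of Fernandez de la Vega et al. (2005). The gap construction is known (see Newman and Vempala 2001) and is included for completeness.

## 2. Model Description

We first state the aggregation problem, then define the classes of partial orders, and finally discuss the assumptions.

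### 2.1. General Modeling Framework

There are $n$ products, among which we count the no-purchase option, and $m$ customers. Customer $c$ is described by a partial order $D_c$ on all $n$ products. Let $w(u,v)$ be the number of customers who prefer $u$ to $v$. Put $d(u,v)=w(u,v)+w(v,u)$ and $W=\sum_{u,v}w(u,v)$. The number of *conflicts* of a ranking $\sigma$ is

$$\operatorname{cost}(\sigma)=\sum_{(u,v):\ v\text{ precedes }u\text{ in }\sigma}w(u,v).$$

The *aggregation problem* is to minimize this cost, and OPT denotes the minimum. With one segment, the IP of Jagabathula and Vulcano (2018) minimizes $2\operatorname{cost}(\sigma)-W$. Since that quantity is nonpositive at the optimum, we state ratios in terms of conflicts. Additive guarantees transfer directly.

The linear relaxation of the IP is

$$\begin{aligned}\mathrm{LP}=\min_{x\ge0}\ &\sum_{u\ne v}w(u,v)\,x(u,v)\\ \text{s.t.: }\ &x(u,v)+x(v,u)=1,\\ &x(u,v)+x(v,z)+x(z,u)\ge1,\end{aligned}\tag{1}$$

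where the constraints range over distinct products. They imply $x(u,z)\le x(u,v)+x(v,z)$. Hence every directed cycle has $x$-length at least one.

### 2.2. Classes of Partial Orders

A class $\mathcal C$ of finite partial orders is *hereditary* if it is closed under isomorphism and under restriction to a subset of the products. In the aggregation problem for $\mathcal C$, every $D_c$ belongs to $\mathcal C$.

For $k\ge1$, let $I_k$ be the partial order on $k+2$ products that has exactly one comparison. A partial order is $k$-informative if none of its restrictions is isomorphic to $I_k$. Rankings with ties are exactly the 1-informative orders. An order of *width* at most $k$, meaning that it has no $k+1$ pairwise incomparable products, is $k$-informative.

If every customer is $k$-informative, then summing over customers gives

$$w(a,b)\le\sum_{\substack{\{u,v\}\subset\{a,b,z_1,\dots,z_k\}\\ \{u,v\}\ne\{a,b\}}}d(u,v)\qquad\text{for all distinct }a,b,z_1,\dots,z_k.\tag{2}$$

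Finally, a partial order is *two-level* if there is a set $A$ such that $u$ is preferred to $v$ exactly when $u\in A$ and $v\notin A$.

### 2.3. Discussion of Model Assumptions

Heredity says that withdrawing a product from the catalog does not take a customer out of the class. We assume nothing else about $\mathcal C$, and membership need not even be decidable. Customers need not agree on which pairs they compare.

Our approximation guarantees use only (2). They therefore also cover customers with intransitive or cyclic comparisons, provided that no $k+2$ products span exactly one comparison.

## 3. Analysis: Aggregating a Single Segment

We state the classification and then the results that establish it. All proofs are in the appendix.

**Theorem 3.1.** *Every hereditary class $\mathcal C$ of partial orders is of exactly one of the following types.*

(a) *All but finitely many members are two-level. Then the aggregation problem is solvable in polynomial time.*

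(b) *Infinitely many members are not two-level, and $I_k\notin\mathcal C$ for some $k$. Then the problem is NP-hard. However, a polynomial-time algorithm returns a ranking of cost at most $\rho(k)\,\mathrm{LP}\le\rho(k)\,\mathrm{OPT}$, where $\rho(k)$ depends only on $k$. Moreover, for each fixed $\varepsilon>0$, a randomized polynomial-time algorithm achieves cost at most $\mathrm{OPT}+\varepsilon W$.*

(c) *$I_k\in\mathcal C$ for every $k$. Then the problem is equivalent to minimum feedback arc set, and $\mathrm{OPT}/\mathrm{LP}$ is unbounded. It is NP-hard to achieve any constant ratio and, for some $\varepsilon>0$, to achieve cost $\mathrm{OPT}+\varepsilon W$.*

The hardness of every constant ratio in (c) uses the preprint of OpenAI (2026), which proves that minimum directed feedback vertex set is NP-hard to approximate within any constant. Without that preprint, the same hardness holds under the Unique Games Conjecture (Guruswami et al. 2011). The classification of integrality gaps needs no complexity assumption.

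### 3.1. Informative Partial Orders

The algorithm does not need to know $k$.

**Shortest-cycle deletion**

**Input** The weights $w$.

*Step 1* Form the directed multigraph with $w(u,v)$ copies of each arc $(u,v)$.

*Step 2* While it has a directed cycle, choose one with the fewest arcs and delete one copy of each of its arcs.

*Step 3* Return a topological order of the remaining graph.

Let $\nu$ be the number of deleted cycles and $\Omega$ the number of deleted arcs. Only deleted arcs can be conflicts of the returned ranking $\sigma$, and the deleted cycles are arc-disjoint. Thus

$$\nu\le\mathrm{LP}\le\mathrm{OPT}\le\operatorname{cost}(\sigma)\le\Omega .$$

The next result closes this chain.

**Proposition 3.1.** *For every $k\ge1$ there is a constant $\rho(k)$ such that, whenever $w$ satisfies (2), every run of shortest-cycle deletion has $\Omega\le\rho(k)\,\nu$.*

To see the idea, consider the moment when the shortest remaining cycles have length about $t$. Two distant products on such a cycle are no longer adjacent, because an arc between them would create a shorter cycle. By (2), many such pairs were adjacent at the start. A cycle has $t$ arcs but about $t^2$ distant pairs, so arcs deleted earlier should easily pay for it.

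The difficulty is that many cycles may charge the same pair. We therefore recombine the cycles to maximize entropy. The resulting loads satisfy a four-point inequality, which lets us find one arc whose load dominates those of all the other pairs in (2).

Condition (2) also controls the objective of the IP additively.

**Proposition 3.2.** *Fix $k$ and $\varepsilon>0$. If $w$ satisfies (2), then a randomized polynomial-time algorithm returns, with probability at least $1/2$, a ranking of cost at most $\mathrm{OPT}+\varepsilon W$.*

### 3.2. Limits of Tractability

The following two results complete the proof of Theorem 3.1.

**Proposition 3.3.** *Let $\mathcal C$ be hereditary. Its aggregation problem is solvable in polynomial time if all but finitely many members are two-level, and it is NP-hard otherwise.*

**Proposition 3.4.** *If a hereditary class contains $I_k$ for every $k$, then the conclusions of Theorem 3.1(c) hold.*

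The constant factor in part (b) cannot, in general, be replaced by an approximation scheme for conflicts.

**Proposition 3.5.** *There is an $\varepsilon>0$ such that aggregating partial orders of width at most four within a factor $1+\varepsilon$ is NP-hard.*

### 3.3. Partial Orders Built from Transactions

Under the *standard* model of Jagabathula and Vulcano (2018), a purchased product is preferred to everything on offer. Under their *inertial* model, the same holds on the first visit. On later visits, a purchased promoted product is compared only with the other promoted products. We take transitive closures throughout.

**Corollary 3.1.** *Under the standard model, if at most $s$ products are unavailable at any visit, then shortest-cycle deletion has ratio at most $\rho(s+1)$. Under the inertial model, aggregation is as hard to approximate as minimum feedback arc set, even with two visits per customer, no stockouts, and two promoted products.*

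The hard inertial orders are directed trees with a unique root. For these orders, Jagabathula and Vulcano (2018) give the logit likelihood in closed form. Tractable likelihoods therefore do not imply tractable aggregation.

## 4. Clustering Individuals

With $K$ segments, the IP chooses $K$ rankings, assigns each customer to one of them, and minimizes total conflicts. For any given assignment of $k$-informative customers, Proposition 3.1 computes the rankings within a factor $\rho(k)$. Choosing the assignment is a separate obstacle.

**Proposition 4.1.** *Suppose that every customer has a ranking with ties in which each tie involves two products. For fixed $K\ge3$, it is NP-hard to decide whether a clustering without conflicts exists. For $K=2$, achieving any constant ratio is NP-hard under the Unique Games Conjecture.*

Thus, for $K\ge3$, no polynomial-time relaxation has a finite gap unless P = NP.

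The proposition also settles every hereditary class that is closed under *stacking*, that is, under placing one member entirely above another. If such a class contains two incomparable products, it contains all the orders in Proposition 4.1. Otherwise it consists of complete rankings. For fixed $K$, choosing the best $K$ customers as centers then has ratio at most two, by the triangle inequality for the Kendall distance.

## 5. Conclusions

For a single segment and any hereditary class, one forbidden pattern determines whether conflicts can be approximated within a constant, whether the linear relaxation has bounded gap, and whether the IP objective has an additive approximation scheme. The algorithmic lower bounds rest on the usual complexity assumptions.

Three questions remain. First, our $\rho(k)$ is far too large to be a practical certificate. It must grow with $k$, since every instance with at most $k+1$ products satisfies (2), but we do not know the true rate. Second, we have not determined which classes of type (b) admit an approximation scheme for conflicts, and widths two and three are natural test cases. Third, for $K\ge2$ we have classified only the classes closed under stacking.

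## Appendix

### A1. Proof of Proposition 3.1

We begin with a selection lemma. Consider vertex-disjoint arcs $e_i=(a_i,b_i)$, $i=1,\dots,r$, in this order around a directed cycle. Call $a_i$ the tail and $b_i$ the head. Suppose we are given positive numbers $\mu(e_i)$, and positive symmetric numbers $\mu(u,v)$ for endpoints $u,v$ of different arcs. Suppose that, for some $\Theta\ge1$,

$$\mu(a_i,a_j)\,\mu(b_i,b_j)\le\Theta\,\mu(e_i)\,\mu(e_j)\qquad(i\ne j),\tag{3}$$

$$\mu(a_i,y)\,\mu(b_i,z)\le\Theta\,\mu(e_i)\,\mu(y,z).\tag{4}$$

Here (4) is required whenever $y,z$ are the tails, or the heads, of two other arcs, and $e_i,y,z$ are in cyclic order.

**Lemma A1.1.** *For each $k$ there is an $r=r(k)$, independent of $\Theta$, with the following property. Under (3) and (4), there are an arc $e_i$ and endpoints $z_1,\dots,z_k$ of $k$ other arcs such that every pair in $\{a_i,b_i,z_1,\dots,z_k\}$ other than $\{a_i,b_i\}$ satisfies $\mu(u,v)\le\Theta\mu(e_i)$.*

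*Proof.* Write $x_i=\mu(e_i)$. Color each pair $i<j$ by whether $x_i\le x_j$ and by whether $\mu(a_i,a_j)^2\le\Theta x_ix_j$. If the latter inequality fails, then by (3) it holds for the heads. Reversing the cycle exchanges heads and tails and preserves (3) and (4). By Ramsey's theorem, we may therefore pass to a long subsequence on which $x_i$ is monotone and

$$H(i,j):=\mu(a_i,a_j)\le\Theta\max(x_i,x_j).\tag{5}$$

Every triple $i<j<l$ is of one of three kinds:

- (A) $H(j,l)\le H(i,j)$;
- (B1) $H(i,j)<H(j,l)$ and $H(i,l)\le H(j,l)$;
- (B2) $H(i,j)<H(j,l)<H(i,l)$.

By Ramsey's theorem for triples, we find $k+3$ indices, renumbered $1,\dots,k+3$, whose triples are all of one kind.

*Case (A).* Choose $e_2$ and the tails $a_4,\dots,a_{k+3}$. For $l\ge4$ we have $H(2,l)\le\Theta x_2$. This follows from (5) if $x$ is nonincreasing, and from $H(2,l)\le H(1,2)\le\Theta x_2$ otherwise. For $4\le l<l'$, we have $H(l,l')\le H(2,l)$. Finally, (4) with $y=a_3$ and $z=a_l$ gives

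$$\mu(b_2,a_l)\le\Theta x_2\,H(3,l)/H(2,3)\le\Theta x_2 .$$

*Cases (B1) and (B2).* Put $p=k+2$, and choose $e_p$ and the tails $a_2,\dots,a_{k+1}$. For $j<p$ we have $H(j,p)\le\Theta x_p$. This follows from (5) if $x$ is nondecreasing, and from $H(j,p)<H(p,p+1)\le\Theta x_p$ otherwise. For $j<j'<p$, we have $H(j,j')<H(j',p)$.

It remains to bound $\mu(b_p,a_j)$ for $2\le j<p$. In case (B1), use (4) with $y=a_{p+1}$ and $z=a_j$, together with $H(j,p+1)\le H(p,p+1)$. In case (B2), use (4) with $y=a_1$ and $z=a_j$, together with $H(1,j)<H(1,p)$. Both give $\mu(b_p,a_j)\le\Theta x_p$. ∎

The next lemma is the main estimate.

**Lemma A1.2.** *For each $k$ there are constants $\eta\in(0,1)$, $B$, and $t_0$ with the following property. If $w$ satisfies (2) and $t\ge t_0$, then at most $B\Omega/t^2$ deleted cycles have length in $[t,(1+\eta)t)$.*

*Proof.* Take $r=r(k)$ from Lemma A1.1. We will choose a small $\delta\in(0,1)$, then a large $\Lambda\ge1$ and a large $t_0$, all depending only on $k$. Set $\eta=\delta^2$.

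Suppose that $N\ge1$ deleted cycles have length in the stated range. Let $G_t$ be the multigraph just before the first of them is deleted. Every cycle of $G_t$ has length at least $t$. Let $f(e)\le w(e)$ count how many of the $N$ cycles use the arc $e$, and let $\Gamma\subset G_t$ be the simple digraph of arcs with $f(e)>0$.

**Step 1: Recombining the cycles.** A *decomposition* assigns weights $\varphi(C)\ge0$ to the simple directed cycles of $\Gamma$ so that $\sum_{C\ni e}\varphi(C)=f(e)$ for every $e$. Choose one that maximizes $M=\sum_C\varphi(C)$ and, subject to that, maximizes $-\sum_C\varphi(C)\log\varphi(C)$. The deleted cycles themselves give a decomposition, so

$$M\ge N,\qquad \sum_C\varphi(C)|C|=\sum_e f(e)\le(1+\delta^2)tM.\tag{6}$$

Fix distinct vertices $u,v$. A cycle through both is a concatenation $PR$ of a path $P$ from $u$ to $v$ and a path $R$ from $v$ to $u$. We claim that if $P_1R_1$ and $P_2R_2$ have positive weight, then $P_1R_2$ and $P_2R_1$ are simple cycles and

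$$\varphi(P_1R_1)\,\varphi(P_2R_2)=\varphi(P_1R_2)\,\varphi(P_2R_1).\tag{7}$$

To prove this, regard $\varphi(PR)$ as a matrix indexed by $(P,R)$. Replace it by the product of its row and column sums, divided by its total. This preserves the load on every arc and the total weight.

If a closed walk that now has positive weight were not simple, we could split it into at least two cycles and increase $M$. Thus the new weights form a decomposition of weight $M$. Among matrices with given row and column sums, the product matrix uniquely maximizes entropy. The replacement therefore changed nothing, which proves (7).

An *item* is a vertex or an arc. For a tuple $\xi$ of items, let $\mu(\xi)$ be the total weight of the cycles of length at most $2t$ that contain all of them. Define $\mu^+(\xi)$ in the same way with $3t$ in place of $2t$. Then $\mu(e)\le w(e)$ for every arc $e$. Also, the sum of $\mu^+$ over all $j$-tuples of a given form is at most $(3t)^jM$.

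**Step 2: Drawing random arcs.** Draw a cycle $C$ with probability $\varphi(C)/M$. Then draw $r$ of its arcs independently and uniformly. Let $\mathcal E$ be the event that $|C|\le(1+\delta)t$ and that any two draws are at least $\delta t+3$ positions apart in both directions. Since $|C|\ge t$ always holds, (6) and Markov's inequality give $\Pr(|C|>(1+\delta)t)\le\delta$. Hence

$$\Pr(\text{not }\mathcal E)=O\big(r^2(\delta+1/t)\big).$$

On $\mathcal E$, endpoints $u,v$ of different draws are nonadjacent in $G_t$. Indeed, an arc between them would close a cycle of length at most $1+|C|-(\delta t+2)<t$. Thus all $d(u,v)$ original arcs between them have already been deleted.

Let $\xi$ be a tuple of $j$ items, each the arc, tail, or head of a different draw. For each possible value $\xi_0$, we have $\Pr(\mathcal E,\ \xi=\xi_0)\le\mu(\xi_0)/(Mt^j)$. Consequently, for every function $g\ge0$ and every $\theta>0$,

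$$\Pr\big(\mathcal E,\ g(\xi)>\theta\mu(\xi)\big)\le\frac{\sum_{\xi_0}g(\xi_0)}{\theta Mt^j}.\tag{8}$$

The same bound holds if we impose a cyclic order on the items, both in the event and in the definition of $\mu$.

**Step 3: The four-point inequality.** Let $e=(a,b)$ be one draw. Let $Q=(y,z)$ be either a second draw, regarded as one item, or the tails or heads of two further draws, regarded as two items. Let $j\in\{2,3\}$ be the number of items in $(e,Q)$.

We work on the event that $\mathcal E$ holds and $a,b,y,z$ appear in this cyclic order. Let $\mu^\circ(e,Q)$ be the part of $\mu(e,Q)$ contributed by cycles with this order. It is positive because it counts $C$. We have

$$\begin{aligned}\mu^\circ(e,Q)\,\mu(a,y)&\le\mu^+(e,y)\,\mu^+(Q,a),\\ \mu^\circ(e,Q)\,\mu(b,z)&\le\mu^+(e,z)\,\mu^+(Q,b).\end{aligned}\tag{9}$$

For the first inequality, take one cycle counted by each factor on the left, cut both at $a$ and $y$, and exchange their paths from $y$ to $a$. One new cycle contains $e$ and $y$, and the other contains $Q$ and $a$. Their lengths are at least $t$ and sum to at most $4t$, so each is at most $3t$. The exchange is injective, and by (7) it preserves the product of the weights. Cutting at $b$ and $z$ gives the second inequality.

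We next show that each of the following bounds fails with probability $O(\delta+1/t+1/(\delta\Lambda))$:

$$\mu^+(e)\le\Lambda\mu(e),\qquad\mu^+(Q)\le\Lambda\mu(Q),\tag{10}$$

$$\mu^+(Q,a)\,\mu^+(Q,b)\le\Lambda\,\mu^+(Q)\,\mu^\circ(e,Q),\tag{11}$$

$$\mu^+(e,y)\,\mu^+(e,z)\le\Lambda\,\mu^+(e)\,\mu^\circ(e,Q).\tag{12}$$

For (10), apply (8) with $g=\mu^+$.

For (11), fix a value of $Q$ with $\mu^+(Q)>0$, and put $p(u)=\mu^+(Q,u)/\mu^+(Q)$. Then $\sum_up(u)\le3t$. The *level* of $u$ is its distance from $y$ in $\Gamma$. Call a level *heavy* if the sum of $p$ over it exceeds $1/\delta$, so that there are at most $3\delta t$ heavy levels. Call an arc *regular* for $Q$ if it goes from one level to the next and the level of its head is not heavy. Then

$$\sum_{(a,b)\text{ regular}}p(a)\,p(b)\le3t/\delta .$$

Define $g(e,Q)=\mu^+(Q)p(a)p(b)$ if $e$ is regular for $Q$, and $g(e,Q)=0$ otherwise. Its total is at most $(3t)^jM/\delta$. By the ordered form of (8), the probability that $e$ is regular and (11) fails is at most $27/(\delta\Lambda)$.

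To bound the probability that $e$ is not regular, condition on $Q$ and on a cycle $C$ with $|C|\le(1+\delta)t$. Follow $C$ from $y$. The level starts at zero and rises by at most one per step. At the predecessor of $y$ it is at least $t-1$, because $\Gamma$ has no cycle shorter than $t$. Thus $C$ has arcs rising into at least $t-1$ different levels, and at least $t-1-3\delta t$ of its arcs are regular. Since $e$ is uniform on $C$, it is irregular with probability at most $4\delta+1/t$. This proves the claim for (11).

If $Q$ is an arc, then (12) is (11) with the two draws exchanged. If $Q$ is a pair of vertices, apply the ordered form of (8) to

$$g(e,y,z)=\mu^+(e,y)\,\mu^+(e,z)/\mu^+(e),$$

with $g=0$ when the denominator vanishes. Its total is at most $(3t)^3M$, so (12) fails with probability at most $27/\Lambda$.

Multiplying the two inequalities in (9) and applying (10)–(12) yields

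$$\mu(a,y)\,\mu(b,z)\le\Lambda^4\,\mu(e)\,\mu(Q).\tag{13}$$

There are $O(r^3)$ ways to choose the draws forming $e$ and $Q$. We can therefore fix $\delta$, and then $\Lambda$ and $t_0$, so that with probability at least $1/2$, the event $\mathcal E$ holds and (13) holds for all choices in the required cyclic order. In that event, the draws, renumbered in cyclic order, satisfy (3) and (4) with $\Theta=\Lambda^4$.

**Step 4: Charging the deleted arcs.** Set $\gamma=1/((k+2)^2\Theta)$ and $B=16r^2/\gamma$. Suppose for a contradiction that $M>B\Omega/t^2$.

Let $g(u,v)=d(u,v)$ if $u,v$ are nonadjacent in $G_t$, and $g(u,v)=0$ otherwise. Its sum over ordered pairs is at most $2\Omega$. By (8), the probability that $\mathcal E$ holds and $d(u,v)>\gamma\mu(u,v)$ for some endpoints $u,v$ of different draws is at most

$$4r^2\cdot\frac{2\Omega}{\gamma Mt^2}<\frac12 .$$

Hence some outcome satisfies $\mathcal E$, (3), and (4), and has $d(u,v)\le\gamma\mu(u,v)$ for all such endpoints. Apply (2) to the arc $e$ and the $k$ vertices supplied by Lemma A1.1. We obtain

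$$w(e)\le\binom{k+2}{2}\gamma\,\Theta\,\mu(e)<\mu(e)\le w(e),$$

a contradiction. Therefore $N\le M\le B\Omega/t^2$. ∎

*Proof of Proposition 3.1.* Let $t_1=\max(t_0,8B/\eta)$. By Lemma A1.2, for $t\ge t_1$ the deleted cycles with length in $[t,(1+\eta)t)$ contain at most $2B\Omega/t$ arcs. Summing over $t=t_1(1+\eta)^i$, $i\ge0$, shows that the cycles of length at least $t_1$ contain at most $4B\Omega/(\eta t_1)\le\Omega/2$ arcs. The other cycles contain at most $t_1\nu$ arcs. Thus $\Omega\le2t_1\nu$. ∎

### A2. Proof of Proposition 3.2

Let $T=\lceil36k^2/\varepsilon\rceil$. We may assume $n\ge\max(T,k+2,6)$, since smaller instances can be enumerated. Averaging (2) over the choice of $z_1,\dots,z_k$ gives

$$w(u,v)\le\frac{\Delta_u+\Delta_v}{n},\qquad\text{where }\ \Delta_u=2k\sum_zd(u,z)+\frac{2k^2W}{n}.$$

The total $\Delta=\sum_u\Delta_u$ is at most $6k^2W$.

For a labeling $\tau$ of the products by $1,\dots,T$, let

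$$F(\tau)=\sum_{u\ne v}w(u,v)\,\mathbf 1\{\tau(u)\ge\tau(v)\}.$$

Any ranking sorted by $\tau$ has cost at most $F(\tau)$. Cutting an optimal ranking into $T$ intervals of size at most $2n/T$ gives a labeling $\tau^*$ with $F(\tau^*)\le\mathrm{OPT}+4\Delta/T$.

Assign the two terms of each pair to the product with the larger $\Delta_u$, breaking ties by index. Then $F(\tau)=\sum_uF_{u,\tau(u)}(\tau)$, where $F_{u,i}(\tau)$ is a sum over $v\ne u$ of terms in $[0,4\Delta_u/n]$, each depending only on $\tau(v)$. Extend $F_{u,i}$ linearly to fractional labelings.

Sample $O(T^2\log(nT))$ products uniformly, and try all of their polynomially many labelings. By Hoeffding's inequality, with probability at least $1/2$, the labeling that agrees with $\tau^*$ gives estimates $\widehat F_{u,i}$ within $\Delta_u/T$ of $F_{u,i}(\tau^*)$ for all $u$ and $i$. For each trial, solve the following linear program over fractional labelings $p$:

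$$\min\sum_{u,i}p_{u,i}\big(\widehat F_{u,i}+\Delta_u/T\big)\quad\text{s.t.: }\ F_{u,i}(p)\le\widehat F_{u,i}+\Delta_u/T\ \text{ for all }u,i.$$

In the correct trial, $\tau^*$ is feasible with value at most $F(\tau^*)+2\Delta/T$. Rounding a solution independently gives expected value $\sum_{u,i}p_{u,i}F_{u,i}(p)$, which is at most its objective value. The method of conditional expectations finds a labeling at least this good. The best ranking over all trials therefore costs at most $\mathrm{OPT}+6\Delta/T\le\mathrm{OPT}+\varepsilon W$. ∎

### A3. Proofs for Sections 3.2, 3.3, and 4

*Proof of Proposition 3.3.* Suppose all customers are two-level, and let $s(u)$ count those whose set $A$ contains $u$. Then $w(u,v)-w(v,u)=s(u)-s(v)$. Sorting by decreasing $s$ pays the smaller weight on every pair, so it is optimal. If $\mathcal C$ has finitely many other members, they occur only for bounded $n$, where we enumerate.

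Now suppose infinitely many members are not two-level. Each of them contains a triple that induces a chain or $I_1$, since an order with neither is a ranking with ties that has at most two levels. The other products relate to this triple in at most 27 ways, and every large partial order contains a large chain or antichain. By the pigeonhole principle and heredity, $\mathcal C$ contains an explicit order $P_n$ for every $n\ge3$. It consists of a fixed such triple and a chain or antichain whose products all relate to the triple in one fixed way.

The *margin matrix* of an order has entry $1$ at $(u,v)$ if $u$ is preferred to $v$, entry $-1$ if $v$ is preferred to $u$, and entry $0$ otherwise. Up to an additive constant, the cost of a ranking is determined by the sum of the customers' margin matrices. Label the triple so that the margin matrix $S$ of $P_n$ satisfies $S(1,2)+S(2,3)+S(3,1)=1$.

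Take $n$ prime. The affine maps of $\mathbb Z_n$ act transitively on ordered pairs of distinct elements, so the $n(n-1)$ affine relabelings of any copy of $S$ sum to zero. Hence the negative of any copy is a sum of polynomially many copies.

Given products $u,v,o$, fix the placement of all other products in $P_n$, and place $u,v,o$ on the triple in all six ways. Add the six matrices with the signs of the permutations. All entries not contained in $\{u,v,o\}$ cancel, and the result is twice the margin matrix of the triangle $u\to v\to o\to u$. Polynomially many customers from $\mathcal C$ therefore realize this matrix.

Given a digraph $G$ with arc set $E$, add a new product $o$, and pad with further products until $n$ is prime. Realize the triangle above for every $(u,v)\in E$. Then $\operatorname{cost}(\sigma)$ is a known constant plus twice the number of backward triangle arcs. This number does not change when the first product is moved to the end, because in-degrees equal out-degrees. We may therefore put $o$ first, and the number becomes $|E|$ plus the number of backward arcs of $G$. This is a reduction from minimum feedback arc set. ∎

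*Proof of Proposition 3.4.* Represent each arc of a digraph by one customer of type $I_{n-2}$. Conflicts are then exactly the backward arcs. Conversely, every aggregation instance is a feedback arc set instance on a multigraph.

Splitting each vertex into an entry vertex and an exit vertex, joined by one arc, reduces directed feedback vertex set to feedback arc set and preserves approximation ratios. The result of OpenAI (2026) stated in Section 3 then gives the hardness of constant ratios.

An additive error of $\varepsilon W$ for every $\varepsilon$ would give an approximation scheme for maximum acyclic subgraph, whose optimum is at least $W/2$. That problem is NP-hard to approximate within any factor above $14/15$ (Austrin et al. 2015).

For the gap, fix $g\ge3$. For large $n$, there is a graph of girth at least $g$ with $|E|>8n\log n$ edges (Erdős 1959). Orient it at random. A given ranking has fewer than $|E|/4$ backward arcs with probability at most $e^{-|E|/8}<1/n!$. Thus some orientation has $\mathrm{OPT}\ge|E|/4$.

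Give its arcs length $1/g$ and all other ordered pairs length $1$. Every directed cycle on the products then has length at least one. Decrease the lengths to a minimal nonnegative vector $x$ that retains this property. We claim that $x(u,v)+x(v,u)=1$.

The sum is at least one. If either term is zero, it equals one, because $x\le1$. Otherwise, by minimality, each of the two arcs lies on a cycle of length exactly one. Removing the two arcs from these cycles leaves a closed walk of length $2-x(u,v)-x(v,u)$, which must be at least one. This proves the claim. Hence $x$ is feasible for (1), and $\mathrm{LP}\le|E|/g$. ∎

*Proof of Proposition 3.5.* Take a Max-2SAT instance with $q$ clauses, each on two distinct variables, and let $s^*$ be its optimum. For some $\varepsilon_0>0$, it is NP-hard to estimate $s^*$ within $\varepsilon_0q$ (Håstad 2001).

Let $L=9q^3$. For variable $i$, create two mutually incomparable chains $B_i$ and $C_i$ of $L$ products each, which form *block* $i$. The *skeleton* stacks the blocks in index order. Create also one product for each clause, and let $A$ be a chain on these products.

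There are $4q+1$ *heavy* customers, each holding the skeleton and $A$ with no comparisons between them. For each literal of each clause $v$, let $(X,Y)=(B_i,C_i)$ if the literal is variable $i$, and $(X,Y)=(C_i,B_i)$ if it is the negation. Add two *light* customers for this literal.

- The first removes $X$ and $v$ from the heavy order and forms a separate chain with $X$ above $v$.
- The second removes $Y$ and $v$ and forms a separate chain with $v$ above $Y$.

Every customer has width at most four.

Some optimal ranking respects the skeleton. Suppose two products that are consecutive among the skeleton products are in the wrong block order. Moving the later one just before the earlier one gains at least $4q+1$ conflicts. It loses at most one for each of the $4q$ light customers. Thus the blocks are in order. The products within a chain have identical comparisons with everything outside it, so we may also sort each chain.

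For such a ranking, conflicts within $A$ total at most $9q^3=L$. A literal of clause $v$ contributes

$$L-\big(\#\{X\text{ before }v\}-\#\{Y\text{ before }v\}\big).$$

Let $h$ be the maximum of $\#X-\#Y$ over the prefixes of its block. The term in parentheses is at most $h$, and it is zero unless $v$ lies inside that block. Clause $v$ therefore contributes at least $2L$ minus the larger $h$ of its two literals.

The values of $h$ for a variable and its negation sum to at most $L$, because the two maximizing prefixes are nested. Set each variable true with probability $h/L$, using the value for its positive literal. Each literal is then true with probability at least its own $h/L$. It follows that $\mathrm{OPT}\ge L(2q-s^*)$.

Conversely, order the two chains of each block according to an optimal assignment, with $B_i$ first for a true variable. Place each satisfied clause between the two chains of a satisfying variable, and each other clause at the start. This gives $\mathrm{OPT}\le L(2q-s^*+1)$. A ratio sufficiently close to one would therefore estimate $s^*$ within $\varepsilon_0q$ for large $q$. ∎

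*Proof of Corollary 3.1.* Under the standard model, a product that is preferred to anything was purchased at some visit. It is therefore preferred to all but at most $s$ of the other products, so the order is $(s+1)$-informative.

For the inertial model, take a digraph and add a product $o$. For each arc $(u,v)$, create a customer who first buys $o$, and then buys $u$ when exactly $u$ and $v$ are promoted. She prefers $o$ to everything and $u$ to $v$. Ranking $o$ first never hurts, and the remaining conflicts are the backward arcs. ∎

*Proof of Proposition 4.1.* Given a graph, create two products for each edge and one customer for each vertex. All customers stack the product pairs in the same order. The two endpoints of an edge rank its two products in opposite ways, and every other customer ties them.

For any assignment of customers to $K$ segments, the minimum number of conflicts equals the number of edges whose endpoints share a segment. For $K\ge3$, zero conflicts is therefore equivalent to $K$-colorability. For $K=2$, the problem is to minimize the number of uncut edges, which is hard to approximate within every constant under the Unique Games Conjecture (Khot et al. 2007). ∎

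## References

Ailon N (2010) Aggregation of partial rankings, p-ratings and top-m lists. *Algorithmica* 57(2).

Ailon N, Charikar M, Newman A (2008) Aggregating inconsistent information: Ranking and clustering. *J. ACM* 55(5).

Arora S, Karger D, Karpinski M (1999) Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.* 58(1).

Arrighi E, Fernau H, Lokshtanov D, de Oliveira Oliveira M, Wolf P (2021) Diversity in Kemeny rank aggregation: A parameterized approach. arXiv:2105.09413.

Austrin P, Manokaran R, Wenner C (2015) On the NP-hardness of approximating ordering-constraint satisfaction problems. *Theory Comput.* 11.

Chudnovsky M, Seymour P, Sullivan B (2008) Cycles in dense digraphs. *Combinatorica* 28(1).

Dwork C, Kumar R, Naor M, Sivakumar D (2001) Rank aggregation methods for the Web. *Proc. WWW*.

Erdős P (1959) Graph theory and probability. *Canadian J. Math.* 11.

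Even G, Naor J, Schieber B, Sudan M (1998) Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20(2).

Fernandez de la Vega W, Kannan R, Karpinski M, Vempala S (2005) Tensor decomposition and approximation schemes for constraint satisfaction problems. *Proc. STOC*.

Fox J, Keevash P, Sudakov B (2010) Directed graphs without short cycles. *Combin. Probab. Comput.* 19(2).

Guruswami V, Håstad J, Manokaran R, Raghavendra P, Charikar M (2011) Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.* 40(3).

Håstad J (2001) Some optimal inapproximability results. *J. ACM* 48(4).

Jagabathula S, Vulcano G (2018) A partial-order-based model to estimate individual preferences using panel data. *Management Sci.* 64(4):1609–1628.

Kalmanson K (1975) Edgeconvex circuits and the traveling salesman problem. *Canadian J. Math.* 27(5).

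Kenyon-Mathieu C, Schudy W (2007) How to rank with few errors. *Proc. STOC*.

Khot S, Kindler G, Mossel E, O'Donnell R (2007) Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37(1).

Mathieu C, Mauras S (2020) How to aggregate top-lists: Approximation algorithms via scores and average ranks. *Proc. SODA*. arXiv:1811.01537.

McGarvey DC (1953) A theorem on the construction of voting paradoxes. *Econometrica* 21(4).

Newman A, Vempala S (2001) Fences are futile: On relaxations for the linear ordering problem. *Proc. IPCO*.

OpenAI (2026) Constant-factor hardness of directed feedback vertex set. Preprint, September 23, github.com/openai/math.

Seymour PD (1995) Packing directed circuits fractionally. *Combinatorica* 15(2).

Zhang Z, Yeung RW (1998) On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory* 44(4).

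Zwicker WS (2018) Cycles and intractability in a large class of aggregation rules. *J. Artificial Intelligence Res.* 61. arXiv:1608.03999.
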